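# A Short Proof of Convergence and Approximate Max Margin for Aggressive MIRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zhao and Huang's theorem on Aggressive MIRA (AMIRA): on data with radius $R$ and optimal margin $\gamma$, the algorithm stops within $\frac{2-\epsilon}{\epsilon}\frac{R^2}{\gamma^2}$ updates and attains a geometric margin of at least $\frac{1-\epsilon}{2-\epsilon}\gamma$. The proof evaluates the nearest-point inequality for a convex set at two explicit points. It treats the binary, 1-best and $k$-best algorithms together and keeps the original constants. It uses no step sizes, Lagrange multipliers or KKT conditions.

## 1. Introduction

A support vector machine finds the maximum-margin separator by optimizing over the whole training set. Online learners such as the Perceptron, MIRA (Crammer & Singer, 2003) and Passive-Aggressive (PA) (Crammer et al., 2006) look at one example at a time. However, the first two guarantee no margin, and the third need not stop.

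Zhao & Huang (2013) obtain both guarantees with AMIRA, which interpolates between MIRA ($\epsilon=1$) and PA ($\epsilon=0$). Their main result (their Theorems 1–3) consists of the two bounds in the abstract.[^1] They prove convergence twice. In the binary case they expand the closed-form update and estimate the sum of its step sizes. The $k$-best update has no closed form, so they introduce Lagrange multipliers and invoke the Karush-Kuhn-Tucker (KKT) conditions. A separate lemma, based on Jensen's inequality, bounds the sum of the multipliers, and the binary computation is then repeated. We know of no other proof of these bounds.

A shorter route is to track the distance to a fixed separator. This idea goes back to Agmon (1954) and Motzkin & Schoenberg (1954). It underlies the analysis of PA, as well as Ridgway's Perceptron proof, which uses a rescaled separator (see Bauschke & Tung, 2026). Closest to our setting, Evron et al. (2023) show that successive projections onto sets of margin constraints keep $\|\mathbf w\|\le 2/\gamma$. In its standard form, though, this route loses both the $O(1/\epsilon)$ rate and the constant $2-\epsilon$ (Table 1).

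*Table 1. Analyses of AMIRA. Updates are in units of $R^2/\gamma^2$. The first row is derived at the end of Section 3.1.*

| Analysis | covers | updates | approx. ratio | ingredients |
|---|---|---|---|---|
| standard distance argument | all variants | $\frac1{\epsilon^2}$ | $\frac{1-\epsilon}{2}$ | nearest-point inequality |
| Zhao & Huang, first proof | binary | $\frac{2-\epsilon}{\epsilon}$ | $\frac{1-\epsilon}{2-\epsilon}$ | closed form, sums of step sizes |
| Zhao & Huang, second proof | multiclass | $\frac{2-\epsilon}{\epsilon}$ | $\frac{1-\epsilon}{2-\epsilon}$ | KKT, Jensen, sums of multipliers |
| this paper | all variants | $\frac{2-\epsilon}{\epsilon}$ | $\frac{1-\epsilon}{2-\epsilon}$ | nearest-point inequality |

This paper has two contributions:

1. We prove the full result by applying the nearest-point inequality at two points. The inequality is classical, and so is the plan of bounding $\|\mathbf w\|$ from both sides (Novikoff, 1962), which Zhao and Huang also follow. The new part is the choice of the two points.
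2. We show by a short example that the supplementary bounds for inseparable data, which Zhao and Huang state without proof, do not hold as stated. Their main result is unaffected.

[^1]: The *functional* margin of $\mathbf w$ on a binary example is $y(\mathbf w\cdot\mathbf x)$. Dividing by $\|\mathbf w\|$ gives the *geometric* margin.

## 2. The Algorithm

We describe the three variants in one notation. Fix $0\le\epsilon\le1$. The training set $D$ determines a finite set $A$ of *constraint vectors*, specified below. A vector $\mathbf a\in A$ is *violated* by $\mathbf w$ if $\mathbf w\cdot\mathbf a\le1-\epsilon$.

AMIRA starts from $\mathbf w=\mathbf 0$ and cycles through $D$. At each example it selects a set $Z\subseteq A$ of violated vectors. If $Z$ is nonempty, it performs an *update*, replacing $\mathbf w$ by

$$\mathbf w'=\text{the point of } C \text{ nearest to }\mathbf w,\qquad C=\{\mathbf v:\ \mathbf v\cdot\mathbf a\ge1\ \text{ for all }\mathbf a\in Z\}.\tag{1}$$

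It stops after a full pass with no update.

### 2.1. Binary AMIRA

Here $A=\{y\mathbf x:(\mathbf x,y)\in D\}$ with $y=\pm1$. At example $(\mathbf x,y)$, the set $Z$ is $\{y\mathbf x\}$ if that vector is violated, and is empty otherwise. Eq. 1 is then the projection onto a half-space, $\mathbf w'=\mathbf w+\frac{y-\mathbf w\cdot\mathbf x}{\|\mathbf x\|^2}\mathbf x$.

### 2.2. 1-best and $k$-best Multiclass AMIRA

Given a feature map $\mathbf\Phi$, let

$$A=\{\mathbf\Phi(\mathbf x,y)-\mathbf\Phi(\mathbf x,z):\ (\mathbf x,y)\in D,\ z\ne y\}.$$

At example $(\mathbf x,y)$, the algorithm takes the $k$ wrong labels $z$ with the highest scores $\mathbf w\cdot\mathbf\Phi(\mathbf x,z)$. The set $Z$ consists of those of their constraint vectors that are violated. The 1-best variant is the case $k=1$.

## 3. Convergence and Margin Analysis

We prove convergence once for all variants, deduce the margin, and then turn to inseparable data.

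### 3.1. Convergence of Binary and $k$-best AMIRA

Define the radius and the optimal margin by

$$R=\max_{\mathbf a\in A}\|\mathbf a\|,\qquad \gamma=\max_{\|\mathbf u\|=1}\ \min_{\mathbf a\in A}\ \mathbf u\cdot\mathbf a.$$

The data are *separable* if $\gamma>0$. In that case fix a unit vector $\mathbf u$ attaining the maximum. The closed convex set $C$ always contains $\mathbf u/\gamma$, so Eq. 1 is well defined.

**Theorem 1** (convergence). *On separable data, the weight vector $\mathbf w^t$ of any variant of AMIRA after $t$ updates satisfies*

$$t\,\frac{\epsilon\gamma}{R^2}\ \le\ \|\mathbf w^t\|\ \le\ \frac{2-\epsilon}{\gamma}.$$

*In particular, for $\epsilon>0$ the algorithm stops after at most $\frac{2-\epsilon}{\epsilon}\frac{R^2}{\gamma^2}$ updates.*

*Proof.* Consider one update, with step $\boldsymbol\delta=\mathbf w'-\mathbf w$. It raises each margin in $Z$ from at most $1-\epsilon$ to at least $1$, so

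$$\boldsymbol\delta\cdot\mathbf a\ge\epsilon\qquad\text{for all }\mathbf a\in Z.\tag{2}$$

For $\mathbf v\in C$, the segment from $\mathbf w'$ to $\mathbf v$ lies in $C$, so $\|\boldsymbol\delta+\lambda(\mathbf v-\mathbf w')\|^2$ is minimized over $\lambda\in[0,1]$ at $\lambda=0$. Differentiating there gives the nearest-point inequality

$$\boldsymbol\delta\cdot(\mathbf v-\mathbf w')\ge0\qquad\text{for all }\mathbf v\in C.\tag{3}$$

Each bound comes from one choice of $\mathbf v$.

1. **Lower bound.** Pick any $\mathbf b\in Z$ and take $\mathbf v=\mathbf w'+\mathbf u/\gamma-\mathbf b/R^2$. This point is in $C$, because $\mathbf v\cdot\mathbf a\ge1+1-1$ for $\mathbf a\in Z$. By Eqs. 3 and 2,
$$\boldsymbol\delta\cdot\mathbf u\ \ge\ \frac{\gamma}{R^2}\,\boldsymbol\delta\cdot\mathbf b\ \ge\ \frac{\epsilon\gamma}{R^2}.$$
Summing over the updates gives $\|\mathbf w^t\|\ge\mathbf w^t\cdot\mathbf u\ge t\epsilon\gamma/R^2$.

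2. **Upper bound.** Let $\mathbf c=(1-\frac\epsilon2)\,\mathbf u/\gamma$ and take $\mathbf v=\mathbf c+\boldsymbol\delta/2$. This point is in $C$, because Eq. 2 gives $\mathbf v\cdot\mathbf a\ge(1-\frac\epsilon2)+\frac\epsilon2$ for $\mathbf a\in Z$. By Eq. 3,
$$\|\mathbf w-\mathbf c\|^2-\|\mathbf w'-\mathbf c\|^2\ =\ 2\,\boldsymbol\delta\cdot(\mathbf c+\boldsymbol\delta/2-\mathbf w')\ \ge\ 0.$$
So the distance to the fixed point $\mathbf c$ never increases. It starts at $\|\mathbf c\|$, and hence $\|\mathbf w^t\|\le2\|\mathbf c\|=(2-\epsilon)/\gamma$. □

A few observations explain the argument:

1. Geometrically, the weights stay in a ball of diameter $(2-\epsilon)/\gamma$, and every update carries them at least $\epsilon\gamma/R^2$ across it in the direction $\mathbf u$. The update bound is the ratio of these two lengths.
2. The standard distance argument takes $\mathbf v=\mathbf u/\gamma$ in Eq. 3. It shows that $\|\mathbf w-\mathbf u/\gamma\|^2$, initially $1/\gamma^2$, drops by at least $\|\boldsymbol\delta\|^2\ge\epsilon^2/R^2$ per update. This gives only $t\le R^2/(\epsilon\gamma)^2$ and $\|\mathbf w^t\|\le2/\gamma$.
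3. Our first point recovers the lost factor of $\epsilon$ because it uses Eq. 2 without squaring it. The underlying fact is standard: a projection step has nonnegative inner product with the direction of any ray contained in the target set (compare Bauschke et al., 2015, Proposition 2.4).
4. Our second point replaces $2$ by $2-\epsilon$. By Eq. 2, the step is itself a separator of $Z$. Half of it supplies $\epsilon/2$ of the required margin, so the center $\mathbf c$ need supply only the rest.

### 3.2. Margin Analysis

The upper bound in Theorem 1 converts the stopping condition into a geometric margin.

**Theorem 2** (margin approximation). *When any variant of AMIRA stops on separable data, its output $\mathbf w$ satisfies*

$$\min_{\mathbf a\in A}\frac{\mathbf w\cdot\mathbf a}{\|\mathbf w\|}\ \ge\ \frac{1-\epsilon}{2-\epsilon}\,\gamma.$$

*Proof.* At each example, the algorithm tests that example's constraint vector of smallest margin. (In the multiclass case it belongs to the highest-scoring wrong label.) The last pass finds no violation, so $\mathbf w\cdot\mathbf a>1-\epsilon\ge0$ for all $\mathbf a\in A$. Thus $\mathbf w\neq\mathbf 0$, and we divide by $\|\mathbf w\|\le(2-\epsilon)/\gamma$. □

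This completes the proof of Theorems 1–3 and Corollaries 1–2 of Zhao & Huang (2013).

### 3.3. Inseparable Case

Zhao and Huang also state a bound for the first pass over inseparable data (their Theorems 4 and 5). It asserts that for every unit vector $\mathbf u$ and every $\gamma>0$, the number of mistakes is at most $\frac{2-\epsilon}{\epsilon}(R+\mathcal D)^2/\gamma^2$. Here $\mathcal D^2$ is the sum of the hinge losses, which in the binary case are $\max\{0,\gamma-y\,\mathbf u\cdot\mathbf x\}$. This bound fails, because one short noisy example can cause an arbitrarily long step.

Fix $\epsilon>0$, take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m$, and present the examples

$$-2^{-m}\mathbf e_0,\quad \mathbf e_0+\mathbf e_1,\quad\dots,\quad\mathbf e_0+\mathbf e_m,\quad\mathbf e_0,$$

all with label $+1$. The first and last make the data inseparable, and $R=\sqrt2$. For $\mathbf u=\mathbf e_0$ and $\gamma=1$, the only nonzero loss is $1+2^{-m}$. Hence $\mathcal D\le2$, even if the losses are squared as in Freund & Schapire (1999). The claimed bound is therefore below $12(2-\epsilon)/\epsilon$ for every $m$.

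The first update sets $\mathbf w=-2^m\mathbf e_0$. Write $p=\mathbf w\cdot\mathbf e_0$. When $\mathbf e_0+\mathbf e_i$ arrives, its margin is $p$, and an update on it halves $1-p$. By induction, at that moment $1-p=(1+2^m)/2^{i-1}>1$, so $p<0$ and the example is misclassified. This gives at least $m$ mistakes, which exceeds the bound for large $m$.

For the multiclass statement, use two classes with $\mathbf\Phi(\mathbf x,1)=(\mathbf x,\mathbf 0)$ and $\mathbf\Phi(\mathbf x,2)=(\mathbf 0,\mathbf x)$. Divide the inputs above by $\sqrt2$ and give them all label $1$. The constraint vectors have the same inner products as before, so the same mistakes occur.

### 3.4. About Kernels and the Bias Term

The proofs of Theorems 1 and 2 use only inner products. They apply unchanged in a kernel feature space, or after appending a constant bias feature, with $R$ and all margins measured in that space. Theorem 1 also holds for any rule that selects a nonempty set $Z$ of violated vectors, such as one that pools several examples.

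## 4. Conclusions and Future Work

The convergence and margin guarantees of AMIRA follow from two uses of the nearest-point inequality. One shows steady progress along the optimal separator, and the other confines the weights to a ball. The number of constraints in an update plays no role, so the $k$-best algorithm needs no analysis of its own.

Like the original proof, ours assumes that each projection is exact. A natural next step is to determine how much solver error the two bounds tolerate.
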